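\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Elementary Bicriteria Hardness for Sparse and Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that sparse linear regression is NP-hard to approximate, even if the loss may exceed the optimum by an arbitrary factor and the number of features may exceed the budget by an arbitrary constant factor. This is the bicriteria hardness theorem of Price, Silwal, and Zhou. As in their work, it holds for every nonnegative loss that vanishes exactly at zero, and it extends to robust regression.

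Earlier proofs over the reals rest on the PCP theorem, or else on a randomized reduction analyzed with Littlewood--Offord theory. Our reduction is deterministic and starts from Exact Cover. Three families of linear equations create a gap of $3/2$, and a standard product amplifies it. Apart from the NP-completeness of Exact Cover, the proof needs only the Vandermonde determinant and Bertrand's postulate.
\end{abstract}

\section{Introduction}
Least squares regression becomes a combinatorial problem once we must also choose which part of the data to use. In sparse regression we keep only a few columns of the design matrix, and in robust regression we may discard a few rows. Both problems are NP-hard, so it is natural to relax them in two ways at once, by accepting a larger loss and by enlarging the budget of columns or rows. Price, Silwal, and Zhou~\cite{PSZ22} showed that these bicriteria relaxations remain NP-hard. Their reduction is brief, but it inherits its gap from the inapproximability of linear equations~\cite{OWZ15}, which depends on the PCP theorem, parallel repetition, and Fourier analysis. In this paper we create the gap directly, with about a page of linear algebra.

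\subsection{Our Results}
Throughout, a \emph{loss function} is any real-valued function $\calL$ on real vectors with $\calL(0)=0$ and $\calL(y)>0$ for $y\neq 0$. We write $\|w\|_0$ for the number of nonzero entries of $w$.

\begin{problem}[Sparse Regression]
\label{prob:sparse}
The input is $X\in\Z^{M\times N}$, $c\in\Z^M$, and a positive integer $t$. The optimum $\OPT$ is the infimum of $\calL(Xw-c)$ over $w\in\R^N$ with $\|w\|_0\le t$.
\end{problem}

\begin{problem}[Robust Regression]
\label{prob:robust}
The input is $A\in\Z^{n\times d}$, $b\in\Z^n$, and a positive integer $k$. The optimum $\OPT$ is the infimum of $\calL(S(Aw-b))$ over $w\in\R^d$ and diagonal $0/1$ matrices $S$ that ignore at most $k$ rows. Here row $i$ is \emph{ignored} if $S_{ii}=0$.
\end{problem}

Our main contribution is a new proof of the first theorem of \cite{PSZ22}.

\begin{theorem}
\label{thm:sparse}
Fix a loss function $\calL$ and a constant $C_2>1$, and let $C_1>1$ be arbitrary, possibly depending on the input. Given an instance of Problem~\ref{prob:sparse}, it is NP-hard to find $w'$ such that
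\[
\|w'\|_0\le C_2t\qquad\text{and}\qquad \calL(Xw'-c)\le C_1\cdot\OPT.
\]
\end{theorem}

A few more lines give its companion for robust regression.

\begin{theorem}
\label{thm:robust}
Let $\calL,C_1,C_2$ be as above. Given an instance of Problem~\ref{prob:robust}, it is NP-hard to find a vector $w'$ and a diagonal $0/1$ matrix $S'$ ignoring at most $C_2k$ rows such that $\calL(S'(Aw'-b))\le C_1\cdot\OPT$.
\end{theorem}

The statements in \cite{PSZ22} require the budgets to be met with equality, as in $\|w\|_0=t$ and $\|w'\|_0=C_2t$. Our proofs cover that convention too, with a fractional budget rounded in either direction. All reductions run in deterministic polynomial time.

The idea is as follows. Exact Cover asks for a Boolean solution $x$ of a linear system. If we had a matrix of unknowns $Y$ that was guaranteed to equal $xx^T$, then the linear equations $Y_{ii}=x_i$ would force $x$ to be Boolean. We therefore test the identity
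\[
u^TYv=(u^Tx)(v^Tx)
\]
for many pairs of small integer vectors $u,v$. Each test requires $(1,\,u^Tx,\,v^Tx,\,u^TYv)$ to be a linear combination of the rows $(1,\alpha,\beta,\alpha\beta)$ of a multiplication table. An honest solution uses one row of the table. If the identity fails, at least two rows are needed. Choosing the tests from a Vandermonde matrix makes every $Y\neq xx^T$ fail most of them, and reducing that matrix modulo a prime keeps the table of polynomial size.

\subsection{Prior Works}
\paragraph{Sparse and robust regression.}
Natarajan~\cite{Nat95} proved NP-hardness of sparse regression without slack in the sparsity. Arora, Babai, Stern, and Sweedyk~\cite{ABSS97} and Amaldi and Kann~\cite{AK98} ruled out constant-factor approximations for the number of violated equations and the number of nonzero variables in a rational linear system. Their results already yield Theorems~\ref{thm:sparse} and~\ref{thm:robust}, so it is the proof, and not the statements, that we put forward as new. Foster, Karloff, and Thaler~\cite{FKT15} proved bicriteria hardness with larger factors under stronger assumptions. Like \cite{PSZ22}, these inapproximability results take their gap from the theory of probabilistically checkable proofs (PCPs).

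\paragraph{Hardness without PCPs.}
The closest work is that of Bhattiprolu, Guruswami, Lee, and Ren~\cite{BGLR25}, and we follow their overall plan: linearize quadratic equations, make spurious solutions heavier, and amplify by a product. They treat the sparsest nonzero vector in a subspace, a homogeneous problem that we do not address, and their Remark~4.5 explains how to make the system inhomogeneous. Over the reals their reduction is randomized. Its gadget is the kernel of a random sign matrix, and the analysis uses chaining, small-ball estimates, a phase transition for sparse kernel vectors, and a probabilistic Sauer--Shelah lemma. For regression, the multiplication table and Lemma~\ref{lem:tests} replace that gadget and its entire analysis.

Over finite fields there are deterministic reductions that avoid the PCP theorem~\cite{BGLR25}; see also the dot-product proofs of \cite{BHIRW24}. The reductions of OpenAI~\cite{Ope26} and Song~\cite{Son26}, the latter explained and extended by Gao~\cite{Gao26}, even reach polynomial factors for the nearest codeword problem. The equations in these reductions are congruences. They do not transfer as they stand to regression, where the unknowns are real and the equations must hold over $\R$.

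\paragraph{Origins of the ingredients.}
Checking $Y=xx^T$ on test vectors is Freivalds' idea~\cite{Fre79}, in the form used in the Hadamard-based verifier of \cite{ALMSS98}. Vandermonde vectors reduced modulo a prime are a classical device. They appear in matrix product verification~\cite{KS93} and in the lattice reductions of Hair and Sahai~\cite{HS26}. Tables indexed by a sample point and a possible value, with linear constraints on their moments, are central to \cite{Ope26,Son26}. Li, Lin, and Liu~\cite{LLL24} also create a gap using one block of variables per position of a code, in a parameterized setting. Finally, Lemma~\ref{lem:product} is a version of the self-composition of \cite{ABSS97}. We prove what we need of these ideas below.

\section{Bicriteria Hardness of Approximation}
For a linear system $Xw=c$, let
\[
\sigma(X,c)=\min\{\|w\|_0 : w \text{ is real and } Xw=c\},
\]
with $\sigma(X,c)=\infty$ if there is no solution. We first create a gap for $\sigma$, then amplify it, and finally deduce both theorems. We reduce from the following NP-complete problem~\cite{Kar72}.

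\begin{problem}[Exact Cover]
Given $B\in\{0,1\}^{\ell\times m}$ with $m\ge 2$, decide whether $B$ has an \emph{exact cover}, that is, a vector $x\in\{0,1\}^m$ with $Bx=\mathbf{1}$.
\end{problem}

\subsection{Creating a Gap}
Choose a prime $p$ with $8m^2\le p\le 16m^2$. One exists by Bertrand's postulate, and trial division finds it in time polynomial in $m$. For $s\in[p]=\{1,\ldots,p\}$, define the integer vectors $u_s,v_s\in\{0,\ldots,p-1\}^m$ by
\[
u_s=(s^{i}\bmod p)_{0\le i<m},\qquad v_s=(s^{mj}\bmod p)_{0\le j<m}.
\]

\begin{lemma}
\label{lem:tests}
If $E\in\R^{m\times m}$ is nonzero, then $u_s^TEv_s=0$ for fewer than $m^2$ values of $s\in[p]$.
\end{lemma}
\begin{proof}
Any $m^2$ distinct values of $s$ give a square homogeneous linear system in the entries of $E$. The coefficient of $E_{ij}$ in equation $s$ is an integer congruent to $s^{i+mj}$ modulo $p$, and $i+mj$ takes each value in $\{0,\ldots,m^2-1\}$ once. Modulo $p$, the coefficient matrix is therefore a Vandermonde matrix with distinct nodes. Its determinant is an integer not divisible by $p$, hence is nonzero, and the only real solution is $E=0$.
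\end{proof}

Let $R=\{0,1,\ldots,mp\}$. Our unknowns are a vector $x\in\R^m$, a matrix $Y\in\R^{m\times m}$, and, for each $s\in[p]$, a \emph{block} of real numbers $\mu_s(\alpha,\beta)$ indexed by $\alpha,\beta\in R$. We impose the equations
\begin{align}
Bx&=\mathbf{1},\label{eq:cover}\\
Y_{ii}&=x_i &&\text{for all } i,\label{eq:diag}\\
\sum_{\alpha,\beta\in R}\mu_s(\alpha,\beta)\cdot(1,\ \alpha,\ \beta,\ \alpha\beta)&=(1,\ u_s^Tx,\ v_s^Tx,\ u_s^TYv_s)&&\text{for all } s\in[p].\label{eq:table}
\end{align}
These are linear in $w=(x,Y,\mu)$. They form an integer system $Xw=c$ that can be written down in polynomial time.

\begin{lemma}
\label{lem:gap}
Let $t=p+2m^2$. The system \eqref{eq:cover}--\eqref{eq:table} has the following properties.
\begin{itemize}
\item Completeness: if $B$ has an exact cover, then $\sigma(X,c)<t$.
\item Soundness: if $B$ has no exact cover, then $\sigma(X,c)>\frac32t$.
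\end{itemize}
\end{lemma}
\begin{proof}
Suppose $x$ is an exact cover, and set $Y=xx^T$. Both $u_s^Tx$ and $v_s^Tx$ lie in $R$, so we may let $\mu_s$ equal $1$ at the pair $(u_s^Tx,v_s^Tx)$ and $0$ elsewhere. This solves the system with at most $m+m^2+p<t$ nonzero entries.

Now suppose there is no exact cover, and let $(x,Y,\mu)$ be any real solution. The matrix $E=Y-xx^T$ is nonzero, since otherwise \eqref{eq:diag} gives $x_i^2=x_i$ for all $i$, and $x$ is an exact cover by \eqref{eq:cover}.

By the first coordinate of \eqref{eq:table}, each block sums to $1$ and so has a nonzero entry. If block $s$ has only one nonzero entry, say at $(\alpha,\beta)$, then that entry is $1$ and the other three coordinates read
\[
\alpha=u_s^Tx,\qquad \beta=v_s^Tx,\qquad \alpha\beta=u_s^TYv_s.
\]
Hence $u_s^TEv_s=0$. By Lemma~\ref{lem:tests}, this happens for fewer than $m^2$ blocks. Every other block has at least two nonzero entries, so
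\[
\|\mu\|_0>2p-m^2\ge\tfrac32(p+2m^2)=\tfrac32t,
\]
where the second inequality is equivalent to $p\ge 8m^2$.
\end{proof}

\subsection{Amplifying the Gap}
\begin{lemma}
\label{lem:product}
Let $Xw=c$ be a system with $N$ unknowns, and let $\sigma=\sigma(X,c)$. Let $(X',c')$ denote the system
\[
Xw=c,\qquad Xz_i=w_i\,c\quad\text{for all } i\in[N]
\]
in the unknowns $w,z_1,\ldots,z_N\in\R^N$. Then $\sigma(X',c')=\sigma(\sigma+1)$.
\end{lemma}
\begin{proof}
If $Xw=c$ has no solution, both sides are infinite. Otherwise, take a sparsest solution $w$ and set $z_i=w_iw$. This solves the new system with $\sigma+\sigma^2$ nonzero entries. Conversely, any solution of the new system has at least $\sigma$ indices $i$ with $w_i\neq0$. For each of them $X(z_i/w_i)=c$, so $\|z_i\|_0\ge\sigma$. The total is at least $\sigma+\sigma^2$.
\end{proof}

\begin{theorem}
\label{thm:gap}
For every constant $\gamma>1$, a deterministic polynomial-time algorithm maps an Exact Cover instance $B$ to an integer system $Xw=c$ and a positive integer $t\le m^{O(1)}$ with the following properties.
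\begin{itemize}
\item Completeness: if $B$ has an exact cover, then $\sigma(X,c)<t$.
\item Soundness: if $B$ has no exact cover, then $\sigma(X,c)>\gamma t$.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:gap} is the case $\gamma=3/2$. Given a reduction for $\gamma$, apply Lemma~\ref{lem:product} to its output and replace $t$ by $t^2$. If $\sigma<t$, then $\sigma(\sigma+1)\le(t-1)t<t^2$. If $\sigma>\gamma t$, then $\sigma(\sigma+1)>\gamma^2t^2$. This step multiplies the numbers of equations and unknowns by $N+1$ and does not increase the largest absolute value in the system. It thus gives a polynomial-time reduction for $\gamma^2$. A constant number of such steps exceeds any constant gap.
\end{proof}

\subsection{Bicriteria Hardness of Approximation for Sparse Regression}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Apply Theorem~\ref{thm:gap} with $\gamma=\lceil C_2\rceil$, and append $\gamma t$ zero columns to $X$. This leaves $\sigma(X,c)$ unchanged. It also lets us pad any solution with fewer than $t$ nonzero entries to one with exactly $t$, so the argument below applies under either convention for the budgets.

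Run the supposed approximation algorithm on $(X,c,t)$. If $B$ has an exact cover, then $\OPT=0$. The output $w'$ must then have loss at most $C_1\cdot0=0$, and therefore
\[
Xw'=c\qquad\text{and}\qquad\|w'\|_0\le\gamma t.
\]
If $B$ has no exact cover, then by soundness no vector meets both conditions. Checking them decides Exact Cover.
\end{proof}

\subsection{Bicriteria Hardness of Approximation for Robust Regression}
\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Again apply Theorem~\ref{thm:gap} with $\gamma=\lceil C_2\rceil$, and set $k=t$. Let the system $Aw=b$ consist of the equation $w_i=0$ for each $i$, together with $\gamma t+1$ copies of $Xw=c$.

If $B$ has an exact cover, then a sparsest solution of $Xw=c$ violates fewer than $k$ rows of $Aw=b$. Ignoring those rows, and arbitrary further rows if exactly $k$ are required, shows that $\OPT=0$. The output $(w',S')$ of the supposed algorithm then has zero loss, so $w'$ violates at most $\gamma t$ rows.

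Conversely, a vector $w'$ that violates at most $\gamma t$ rows satisfies some copy of $Xw=c$ in full, and the rows $w_i=0$ give $\|w'\|_0\le\gamma t$. By soundness, $B$ then has an exact cover. Counting the rows violated by the output therefore decides Exact Cover.
\end{proof}

\begin{remark}
Neither reduction evaluates $\calL$, so the loss need not be continuous or computable. All entries of the hard instances have absolute value at most $(mp)^2=O(m^6)$, so both theorems hold even for inputs written in unary. The robust regression instances of \cite{PSZ22} have further structure that is not part of their theorem, namely three variables per equation and a budget linear in the number of rows. We do not claim this structure for our instances.
\end{remark}

\end{document}
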